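# The Decidability Frontier of BCARET with Bracket Matching for Pushdown Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labelled Pushdown Systems (PDSs) model binary code, whose stack is changed by explicit push and pop instructions as well as by calls and returns. In this work, we study their model-checking problem against the branching logic BCARET, when calls and returns are matched as brackets, as in CARET. We determine exactly which nestings of operators give a decidable fragment, Boolean connectives and global next operators being always allowed. The existential and the universal fragments are Ackermann-complete. The whole logic is decidable for PDSs without explicit pops, equivalent to first-order arithmetic for PDSs without explicit pushes, and $\Sigma^1_1$-complete in general. The upper bounds hold for regular valuations, and the lower bounds for standard ones.

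## 1 Introduction

Programs with recursive procedures are commonly verified through Pushdown Systems (PDSs), for which LTL and CTL model-checking are decidable [7, 9]. The logic CARET [1] adds *abstract* operators, which jump from a call to its matching return. The matching is read off the run: calls are opening brackets and returns are closing brackets. Branching versions of CARET were introduced by Nguyen and Touili [17], under the name BCARET, and by Gutsfeld, Müller-Olm and Nordhoff [10].

The model of [17] is aimed at binary code, so its internal rules may also push and pop. The notion of corresponding return is left informal there. The algorithm stores a formula with the return address, and relies on the return uncovering that address. Without explicit pushes and pops, this is the bracket matching. With them it is not, and the difference is what detectors of call stack tampering look for [5]. Thus, we ask: *which BCARET properties of such programs can be decided under the bracket matching of CARET?*

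Earlier results leave this open. CTL with visibly pushdown constraints on paths is undecidable for PDSs [4], but BCARET only offers one kind of bracket. This amounts to one counter next to the stack, as in a pushdown vector addition system. Reachability for these systems was recently shown decidable, in dimension one [6] and then in general, with a hyper-Ackermannian bound [12]. This settles a single reachability query, whereas BCARET has nested operators and infinite abstract paths.

We prove the following, always for the bracket matching.

- We define *safe* nestings of operators. A fragment given by its permitted nestings, with free use of Boolean connectives and global next operators, is decidable iff all these nestings are safe (Theorem 5).
- Model-checking existential formulas, or universal ones, is Ackermann-complete (Theorem 3).
- We determine the degree of unsolvability of the whole logic. It is decidable when there are no explicit pops (Theorem 6).

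Sections 2 and 3 give the model and the logic, and Section 4 gives examples. Section 5 treats safe formulas and Section 6 unsafe ones. Section 7 considers the whole logic, and Section 8 concludes.

## 2 Pushdown Systems: A model with explicit push and pop

**Definition 1** [17]. A labelled PDS is a tuple $\mathcal P=(P,\Gamma,\Delta,\sharp)$, with finite sets $P$ of control locations and $\Gamma$ of stack symbols, a bottom symbol $\sharp\notin\Gamma$, and a finite set $\Delta$ of rules
$$\langle p,\gamma\rangle\xrightarrow{call}\langle q,\gamma_1\gamma_2\rangle,\qquad \langle p,\gamma\rangle\xrightarrow{ret}\langle q,\epsilon\rangle,\qquad \langle p,\gamma\rangle\xrightarrow{int}\langle q,\omega\rangle,$$
where $\gamma,\gamma_1,\gamma_2\in\Gamma$ and $\omega\in\Gamma^*$.

An $int$ rule is an *explicit pop* if $\omega=\epsilon$, an *explicit push* if $|\omega|\ge2$, and a *move* if $\omega=\gamma$. A configuration is a pair $\langle p,\omega\rangle$ with $\omega\in\Gamma^*\sharp$. Its *head* consists of $p$ and the top (leftmost) symbol of $\omega$. Rules rewrite the head. A *computation* is a finite sequence of rule applications, and a *run* is a maximal sequence, finite or infinite.

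### 2.1 Global and abstract successors

A call at step $i$ of a run is *matched* by the first step $j>i$, if any, such that steps $i,\dots,j$ contain as many returns as calls. Each run from a configuration $c$ gives $c$ two successors.

- The *global successor* is the next configuration, or $\bot$ if there is none.
- The *abstract successor* is the next configuration if the first step is $int$. It is the configuration after the matching return if the first step is a matched call. Otherwise it is $\bot$.

We call them $g$-successors and $a$-successors. For $b\in\{g,a\}$, a *$b$-path* is a sequence of consecutive $b$-successors that is infinite or ends in $\bot$.

**Lemma 1.** If $\bot$ is not an abstract successor of $c$, then $c$ has finitely many abstract successors, and they can be computed.

*Proof.* Take the tree of runs that start with a call, cut at the matching return. It is finitely branching and has no infinite branch, so it is finite by König's lemma. ∎

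### 2.2 Regular sets

A set of configurations is *regular* if, for each location, its stacks form a regular language. Finitely many regular sets can be made to depend on heads only [9]. For this, one annotates each stack symbol with the state that a deterministic automaton reaches on the symbols below it, read from the bottom. This preserves runs, their labels and stack heights. Conversely, any set of annotated heads defines a regular set of the original PDS.

## 3 BCARET and its nestings

**Definition 2** [17]. With $e$ an atomic proposition, $Q\in\{E,A\}$ and $b\in\{g,a\}$, formulas are
$$\varphi::=true\mid false\mid e\mid\neg e\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid QX^b\varphi\mid Q[\varphi U^b\varphi]\mid Q[\varphi R^b\varphi].$$

A *regular* valuation interprets each $e$ by a regular set, and a *standard* one by a set of locations. We use locations as propositions. The quantifier $Q$ ranges over the $b$-paths $c_0c_1\dots$ from the current configuration. Such a path satisfies

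- $X\varphi$ if $c_1\models\varphi$;
- $\varphi_1U\varphi_2$ if some $c_i$ satisfies $\varphi_2$ and all earlier ones satisfy $\varphi_1$;
- $\varphi_1R\varphi_2$ if every $c_i\not\models\varphi_2$ has an earlier $c_j\models\varphi_1$.

As in [17], $\bot$ satisfies no formula. We write $QF^b\varphi$ for $Q[true\,U^b\varphi]$ and $QG^b\varphi$ for $Q[false\,R^b\varphi]$. Operators with $b=a$ are *abstract*. Formulas without them are CTL formulas, and define computable regular sets [7].

**Sets of configurations.** For sets $H,C$ of configurations, we define the following sets:

- $\mathsf X^b(C)$: some $b$-successor is in $C$;
- $\mathsf U^b(H,C)$: some $b$-path reaches $C$ and is in $H$ before;
- $\mathsf G^b(H)$: some infinite $b$-path stays in $H$;
- $\mathsf{End}^b$: $\bot$ is a $b$-successor.

Identify each formula with the set where it holds, and write a bar for complement. The semantics gives
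$$\begin{aligned}
EX^b\varphi&=\mathsf X^b(\varphi),\qquad\overline{AX^b\varphi}=\mathsf X^b(\bar\varphi)\cup\mathsf{End}^b,\\
E[\varphi_1U^b\varphi_2]&=\mathsf U^b(\varphi_1,\varphi_2),\\
E[\varphi_1R^b\varphi_2]&=\mathsf U^b(\varphi_2,\varphi_1\cap\varphi_2)\cup\mathsf G^b(\varphi_2),\\
\overline{A[\varphi_1R^b\varphi_2]}&=\mathsf U^b\big(\bar\varphi_1,\ \bar\varphi_2\cup(\bar\varphi_1\cap\mathsf{End}^b)\big),\\
\overline{A[\varphi_1U^b\varphi_2]}&=\mathsf U^b\big(\bar\varphi_2,\ \bar\varphi_2\cap(\bar\varphi_1\cup\mathsf{End}^b)\big)\cup\mathsf G^b(\bar\varphi_2).
\end{aligned}\tag{1}$$

**Nestings.** A *position* is an argument place of a temporal operator other than $EX^g$ and $AX^g$. For instance, $EU^a_2$ is the place of $\varphi_2$ in $E[\varphi_1U^a\varphi_2]$. We divide the 18 positions into three kinds.

| | $E$ | $A$ |
|---|---|---|
| repeated | $EU^g_1,\ EU^a_1,\ ER^g_2,\ ER^a_2$ | $AU^g_2,\ AU^a_2,\ AR^g_1,\ AR^a_1$ |
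| unbounded | $EX^a,\ EU^g_2,\ EU^a_2,\ ER^a_1$ | $AR^g_2,\ AR^a_2$ |
| bounded | $ER^g_1$ | $AX^a,\ AU^g_1,\ AU^a_1$ |

**Definition 3.** The *nesting* of an occurrence of an abstract operator $z$ is the word $o_1\dots o_kz$, where $o_1,\dots,o_k$ are the positions that contain it, from the outermost inwards. It is *unsafe* if

1. some $o_i$ is repeated, or
2. some $o_i$ is unbounded, and one of $o_{i+1},\dots,o_k,z$ has the other path quantifier.

Otherwise it is *safe*. A formula is safe if all its nestings are. A safe formula is *existential* (resp. *universal*) if its nestings use only $E$ (resp. $A$).

A set $W$ of nestings is *closed* if, whenever $o_1\dots o_kz\in W$ and $o_i$ is a position of an abstract operator $z'$, also $o_1\dots o_{i-1}z'\in W$. The nestings of any class of formulas form a closed set. BCARET$[W]$ consists of the formulas whose nestings all lie in $W$.

## 4 Application

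**Call stack tampering.** Let $e$ mark a call with return address $r$. The callee may pop $r$, or push another address, before it returns. This is expressed by $EF^g(e\wedge EX^a\neg top_r)$, where $top_r$ says that $r$ is on top of the stack. The formula is existential. It would be useless if the matching return were defined as the one that uncovers $r$.

**Correctness of procedures.** The formula $AG^g(\neg pre\vee AX^a post)$ requires every call made under $pre$ to return and to establish $post$. It is universal. The formula $EG^a true$ says that some infinite run is a concatenation of well-bracketed computations. It is existential.

**Spyware.** The spyware specification of [17] is a disjunction of formulas of the form
$$\varphi_{spy}=EF^g(e_1\wedge EX^ae_2\wedge AF^ae_3).$$
The nesting of $AF^a$ is unsafe. Corollary 1 shows that $\varphi_{spy}$ itself is undecidable.

## 5 Model-Checking Safe Formulas

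### 5.1 Thin grammars

A *grammar of dimension $d$* is a context-free grammar $G$ whose terminals are vectors of $\mathbb Z^d$. For $x,y\in\mathbb N^d$, we write $x\to_Gy$ if $G$ generates a word whose letters, added one by one to $x$, lead to $y$ without leaving $\mathbb N^d$. $G$ is *thin* if no nonterminal derives a word with two occurrences of itself.

A set $X\subseteq\mathbb N^k$ is *thin* if $X=\{x\mid(x,0)\to_G0\}$ for a thin $G$ of dimension at least $k$. Semilinear sets are thin. So is $\to_G$ for thin $G$: execute $G$ on $x$, then decrement the result and $y$ together. Thin sets are closed under union and product. They are closed under projection (first increment the hidden coordinate at will) and intersection (first transfer $x$ into two copies).

*Ackermannian time* means time $\mathrm{Ack}(f(n))$ for a primitive recursive $f$. The next statement combines the reduction of Atig and Ganty [3] with the bound of Guttenberg, Czerwiński and Lasota [11].

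**Theorem 1** [3, 11]. Emptiness and finiteness of thin sets are decidable in Ackermannian time.

*Proof.* Consider a vector addition system with states (VASS) whose transitions may test an initial segment of the counters for zero. A *section* is a projection of the intersection of its reachability relation with a linear set. From a section $X$, Theorem VI.4 of [11] computes in Ackermannian time finitely many linear sets that cover $X$. For each of them, with base $b$ and sum of periods $w$, we have $b+nw\in X$ for all large $n$. This decides emptiness and finiteness of $X$.

We recall why a thin set is a section of exponential size. Rank the strongly connected components of $G$ from the bottom up. Each production contains at most one nonterminal of the component of its left-hand side. For each rank $r$, take two blocks $y_r,y_r'$ of $d$ auxiliary counters, initially zero. A nonterminal of rank $r$ is executed on a block $z$ as follows.

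1. Add the same arbitrary vector $y$ to $y_r$ and $y'_r$.
2. For a production $Y\to\alpha Y'\beta$ with $Y'$ in the component of $Y$, execute $\alpha$ on $z$, execute $\beta$ backwards on $y_r$, and go on with $Y'$. Backward execution uses the grammar with reversed productions and negated terminals.
3. For a production $Y\to\alpha$ with no such $Y'$, execute $\alpha$ on $z$. Subtract the same arbitrary vector from $z$ and $y_r$, and transfer an arbitrary vector from $y_r'$ to $z$. Test all blocks of rank at most $r$ for zero.

Suppose the parts $\alpha$ lead from $x$ to $m$, and the parts $\beta$ from $m'$ to $y$. The test forces $m'\le m$, and the result is $y+m-m'$. This is correct, since a word executable from $m'$ is executable from $m$. Every derivation is obtained, with $m'=m$. ∎

**Theorem 2** [6, Theorem 2]. From a grammar of dimension one, we can compute a thin grammar with the same relation. Its size is at most a triply exponential $s$. The time is $s\cdot g(s)$, where $g$ bounds the time for reachability in thin grammars of dimension one.

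### 5.2 Multi-automata with counters

We add counters to the multi-automata of [7].

**Definition 4.** A *multi-automaton with $d$ counters* $\mathcal A$ is a finite automaton over $\Gamma\cup\{\sharp\}$, with a set $I_p$ of initial states for each location $p$. Each transition also carries a thin grammar of dimension $d$. A path defines the composition of the relations of its grammars. For $c=\langle p,\omega\rangle$, $\mathcal A(c)$ is the union of these relations over the paths that read $\omega$ from $I_p$. The set $\{c\mid(0,0)\in\mathcal A(c)\}$ is called *recognizable*.

$\mathcal A(c)$ is the relation of a thin grammar, so Theorem 1 decides membership. Sets that depend on heads only are recognizable. Recognizable sets are closed under union, and under intersection by the product construction with disjoint counters.

A *weighted PDS* $\mathcal V$ is a PDS whose rules carry words over $\{+1,-1\}$. It acts on pairs $(c,n)$ with $n\in\mathbb N$: the letters are added to $n$ one by one, and $n$ must stay nonnegative.

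**Lemma 2.** From $\mathcal V$ and $\mathcal A$, we can construct $\mathcal A'$ with one more counter such that
$$\mathcal A'(c)=\{((n,x),(m,y))\mid\exists c'.\ (c,n)\to_{\mathcal V}^*(c',m)\text{ and }(x,y)\in\mathcal A(c')\}.$$

*Proof.* The weights of the computations from $\langle p,\omega\rangle$ to $\langle q,\epsilon\rangle$ form a context-free language. Let $Pop(p,\omega,q)$ be a thin grammar with the same relation (Theorem 2), acting on the new counter. Let $Read(s,\omega,s')$ be the thin grammar of the paths of $\mathcal A$ from $s$ to $s'$ that read $\omega$. Introduce nonterminals $[p,\gamma,s]$, for $\gamma\in\Gamma\cup\{\sharp\}$, with the productions:

- ($\alpha$1) $[p,\gamma,s]\to Read(i,\gamma,s)$, for $i\in I_p$;
- ($\alpha$2) $[p,\gamma,s]\to u\ Pop(q,\omega_1,q')\ [q',\gamma',s']\ Read(s',\omega_2,s)$, for all $q',s'$ and each rule $\langle p,\gamma\rangle\to\langle q,\omega_1\gamma'\omega_2\rangle$ of weight $u$.

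This grammar is thin. $\mathcal A'$ has the states and transitions of $\mathcal A$, a new state $p$ for each location $p$, which is its only initial state for $p$, and:

- ($\alpha$3) a transition from $p$ to $q$ on $\gamma$, carrying $Pop(p,\gamma,q)$;
- ($\alpha$4) a transition from $p$ to $s$ on $\gamma$, carrying $[p,\gamma,s]$.

The nonterminal $[p,\gamma,s]$ describes a computation from $\langle p,\gamma\rangle$ to some $\langle r,v\rangle$ with $v\neq\epsilon$, followed by a path of $\mathcal A$ from $I_r$ to $s$ on $v$. Indeed, the empty computation is ($\alpha$1). Any other one applies a rule, pops a longest prefix $\omega_1$ of the word written, and then works on $\gamma'$ without uncovering $\omega_2$. This is ($\alpha$2), and both directions follow by induction.

Likewise, a computation from $c$ pops a longest prefix of the stack ($\alpha$3), and replaces the next symbol by a nonempty word ($\alpha$4). The rest of the stack is unchanged, and is read by $\mathcal A$. ∎

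For recognizable $C$ and thin $Z\subseteq\mathbb N$, the set
$$\mathsf{Pre}_{\mathcal V}(C,Z)=\{c\mid(c,0)\to_{\mathcal V}^*(c',m)\text{ for some }c'\in C,\ m\in Z\}$$
is therefore recognizable. It suffices to append the grammar of $Z$, with fresh auxiliary counters, to the transitions on $\sharp$. The set $\mathsf{pre}_r(C)$ of predecessors of $C$ by a single rule $r$ is also recognizable: let $r$ lead from one copy of $P$ to a second copy that has no rules.

We now turn to infinite runs. Let $\mathsf{Inf}_{\mathcal V}$ be the set of $c$ such that $(c,0)$ has an infinite run. Let $\mathsf{Rec}_{\mathcal V}$ be the set of $c$ such that $(c,0)$ has a run with counter zero at infinitely many configurations. Jančar [14] decided such conditions for Petri nets. Here the stack and the counter may both be unbounded along the run, and iterating a loop that raises the counter destroys its visits to zero.

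**Lemma 3.** $\mathsf{Inf}_{\mathcal V}$ and $\mathsf{Rec}_{\mathcal V}$ are effectively recognizable.

*Proof.* Let $h=(p,\gamma)$ be a head, and $C_h$ the set of configurations with head $h$. Write $n\to_hm$ if a nonempty computation leads from $(\langle p,\gamma\sharp\rangle,n)$ to $C_h\times\{m\}$. Write $n\Rightarrow_hm$ if such a computation has counter zero at some configuration.

These computations can be performed from any configuration of $C_h$. Hence both relations are transitive, and $n\Rightarrow_hm\to_hk$ implies $n\Rightarrow_hk$.

Both relations are thin. To see this, record in the location whether a step has been taken. One application of Lemma 2, evaluated at $\langle p,\gamma\sharp\rangle$, gives $\to_h$. Two applications describe two consecutive computations on separate counters. Requiring the first to end at zero and the second to start at zero gives $\Rightarrow_h$.

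An infinite run has infinitely many points after which the stack is never lower. Infinitely many of them have the same head $h$, and their counter values form an infinite $\to_h$-chain. If zero occurs infinitely often, a subsequence is a $\Rightarrow_h$-chain. Conversely, an infinite chain gives a run of the corresponding kind.

So it suffices to find, for each of the two relations, a thin set $Z_h$ such that

1. every element of $Z_h$ starts an infinite chain, and
2. every infinite chain meets $Z_h$.

The set we seek is then $\bigcup_h\mathsf{Pre}_{\mathcal V}(C_h,Z_h)$.

For $\to_h$, take $Z_h=\{n\mid\exists m\ge n.\ n\to_hm\}$. Such a computation can be iterated, and no chain decreases forever.

For $\Rightarrow_h$, let $Z^0=\{n\mid n\Rightarrow_hn\}$. Ignoring nonnegativity, the weights of the computations from $\langle p,\gamma\sharp\rangle$ to $C_h$ form a context-free language. By Parikh's theorem, we can find a word $u$ of positive sum in it, or see that there is none. If there is none, every chain is eventually constant, and we take $Z_h=Z^0$.

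Otherwise let $D>0$ be the sum of $u$. Then $n\to_hn+D$ for all $n\ge|u|$. For $0\le r<D$, define the thin set
$$X_r=\{n\ge|u|\ \mid\ \exists m\ge|u|.\ \ n\equiv m\equiv r\ (\mathrm{mod}\ D)\text{ and }n\Rightarrow_hm\}.$$
Let $Z_h$ be the union of $Z^0$ and of those $X_r$ that are infinite. Theorem 1 tells us which they are.

For (1), the case of $Z^0$ is clear. Let $n$ lie in an infinite $X_r$, with witness $m$. Choose $n'\in X_r$ with $n'>m$. Iterating $u$ gives $m\to_hn'$, so $n\Rightarrow_hn'$, and we continue from $n'$.

For (2), a chain with a repeated value meets $Z^0$ by transitivity. A chain of distinct values has infinitely many values above $|u|$ with the same residue $r$. By transitivity they all lie in $X_r$, which is thus infinite. ∎

### 5.3 From BCARET model-checking to the membership problem

**Lemma 4.** Let $C$ be recognizable, and let $H$ depend on heads only. Then $\mathsf X^b(C)$, $\mathsf U^b(H,C)$, $\mathsf G^b(H)$, $\mathsf{End}^b$ and $AX^gC$ are effectively recognizable.

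*Proof.* Let $\mathcal V^g_H$ have the rules of $\mathcal P$ whose head is in $H$, with empty weights. Let $\mathcal V^a_H$ have all the rules, with weight $+1$ for calls, $-1$ for returns and $\epsilon$ otherwise. If the head of the rule is not in $H$, prefix its weight by $(-1)(+1)$.

The counter of $\mathcal V^a_H$ counts pending calls. It is zero exactly at the configurations of the abstract path, and a step from such a configuration requires it to be in $H$. Hence, for both values of $b$,
$$\mathsf U^b(H,C)=\mathsf{Pre}_{\mathcal V_H^b}(C,\{0\}),\qquad\mathsf G^b(H)=\mathsf{Rec}_{\mathcal V^b_H}.$$

Let $T$ be the set of all configurations, and $\mathcal V=\mathcal V^a_T$. For a label $t$, let $\mathsf{pre}_t$ be the union of the $\mathsf{pre}_r$ over the rules labelled $t$. The set $\mathsf{End}^g$ depends on heads only, and
$$\begin{aligned}
\mathsf X^g(C)&=\textstyle\bigcup_r\mathsf{pre}_r(C),\\
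\mathsf X^a(C)&=\mathsf{pre}_{int}(C)\cup\mathsf{pre}_{call}\big(\mathsf U^a(T,\mathsf{pre}_{ret}(C))\big),\\
\mathsf{End}^a&=\mathsf{End}^g\cup\mathsf{pre}_{ret}(T)\cup\mathsf{pre}_{call}\big(\mathsf{Inf}_{\mathcal V}\cup\mathsf{Pre}_{\mathcal V}(\mathsf{End}^g,\mathbb N)\big).
\end{aligned}$$
Finally, $AX^gC$ is the union, over the heads that have a rule, of the intersection of the sets $\mathsf{pre}_r(C)$ for the rules $r$ of that head. ∎

We obtain:

**Theorem 3.** Model-checking existential formulas is Ackermann-complete, for standard and for regular valuations. The same holds for universal formulas.

*Proof.* Compute the regular sets of the CTL subformulas, and make them depend on heads only (Section 2.2). In (1), the first argument of $\mathsf U^b$ and the argument of $\mathsf G^b$ always come from a repeated position. In a safe formula they are therefore given by CTL formulas.

By Lemma 4 and induction, an existential formula defines a recognizable set, and a universal formula has a recognizable complement. For the latter we also use $\overline{EX^g\varphi}=\mathsf{End}^g\cup AX^g\bar\varphi$. It remains to test membership. Apart from the calls to Theorems 1 and 2, all this takes primitive recursive time, and the answers to these calls have primitive recursive size. So the total time is Ackermannian.

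For hardness, take a VASS with updates in $\{-1,0,1\}^d$. Reachability from $(q_0,0)$ to $(q_f,0)$ is Ackermann-hard [8, 15]. The PDS pushes, above an end marker, any path of transitions from $q_0$ to $q_f$, last transition first. It then enters a location $go$.

From $go$ it chooses $i\le d$, duplicates the top symbol by a call, pops the copy, and consumes the path:

- a transition adding $1$ to counter $i$ is removed by a call and two explicit pops;
- a transition adding $-1$ is removed by a return;
- any other transition is popped explicitly.

The marker is removed by a return into a location $ok_i$. This return matches the first call iff counter $i$ stays nonnegative and ends at zero. So $EF^g(go\wedge\bigwedge_iEX^aok_i)$ expresses reachability.

For the universal case, replace the return on the marker by a return into a location $ok_i$, followed forever by "push explicitly, then return into another location". Keep one spare symbol below the marker. Every call made from $go$ is now matched. Add a move from each guessing location to itself, so that guessing never blocks. Then $A[go\ R^g(\neg go\vee\bigvee_iAX^a\neg ok_i)]$ expresses non-reachability. ∎

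**Theorem 4.** Model-checking safe formulas with regular valuations is decidable.

*Proof.* We decide $c\models\varphi$ by induction on $\varphi$, whose subformulas are safe. Literals, Boolean connectives, $EX^g$ and $AX^g$ are immediate.

Any other operator has exactly one non-repeated position $o$. Let $\psi$ be its argument. The other argument $\theta$, if any, is a CTL formula. If $o$ is unbounded, then $\varphi$ is existential or universal, and Theorem 3 applies. Three cases remain.

- $\varphi=AX^a\psi$. Decide $AX^atrue$ at $c$. If it fails, so does $\varphi$. Otherwise, evaluate $\psi$ at the successors given by Lemma 1.
- $\varphi=A[\psi U^b\theta]$. Decide the universal formula $AF^b\theta$. If it fails, so does $\varphi$. Otherwise, every $b$-path from $c$ reaches $\theta$. Cut the tree of these paths at the first $\theta$. It is finite and computable, by Lemma 1 and König's lemma. Evaluate $\psi$ at its inner nodes.
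- $\varphi=E[\psi R^g\theta]$. If $EG^g\theta$ holds, so does $\varphi$. Otherwise, the tree of computations from $c$ within $\theta$ is finite, and $\varphi$ holds iff one of its nodes satisfies $\psi$. ∎

## 6 Model-Checking Unsafe Formulas

### 6.1 Counter machines and their traces

Each label of a *counter machine* $M$ acts on one counter $v$. An *increment* adds $1$ to $v$ and jumps to a label from a nonempty set. A *decrement* jumps to one label if $v=0$, and otherwise subtracts $1$ and jumps to another. No jump leads to the initial label $\ell_0$, and a label $f\neq\ell_0$ is distinguished. It is undecidable whether a deterministic machine reaches $f$ [16]. It is $\Sigma^1_1$-hard to tell whether a nondeterministic one can visit $f$ infinitely often [2].

The *trace* of an execution is the infinite word $\ell_0v_0^{n_0}\ell_1v_1^{n_1}\cdots$, where $v_i$ is the counter of $\ell_i$ and $n_i$ is its value after that instruction. Let $\Sigma$ consist of the counters and of the labels other than $\ell_0$.

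The input is stored in a stack $\iota$ that has one block $v^{x}\hat v$ for each counter $v$ with initial value $x$. The *tags* of $v$ are the symbol $\hat v$ and the labels acting on $v$.

For $u\in\Sigma^*$, let $[u]$ be the stack obtained by pushing $\ell_0u$, letter by letter, on $\iota$. The word $u$ is *correct* if $\ell_0u$ is a prefix of a trace on this input. It is *checkable* if all its proper prefixes are correct.

Checking an encoded computation by local one-counter tests is a classical idea [13]. Our counter is the number of pending calls. The following deterministic *checker* examines the last letter of $u$.

- ($\beta$1) If the top symbol is $\ell_0$, return with answer *yes* and stop. Otherwise, pop the top letter $\sigma$ explicitly and remember it.
- ($\beta$2) While the top symbol is a counter, duplicate it by a call and pop both copies explicitly.
- ($\beta$3) The top symbol is now a label $\ell$, acting on some $v$. Remove all symbols from $\ell$ down to the next tag of $v$ included, then stop. Use a return for $\ell$ if it is an increment, for each letter $v$ (except the first one if $\ell$ is a decrement), and for the final tag. Pop the other symbols explicitly.
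- ($\beta$4) The last return of ($\beta$3) answers *yes* iff $\ell$ can jump to $\sigma$, where $v$ counts as zero iff ($\beta$3) met no letter $v$. Each earlier return answers *yes* iff $\sigma=v$. Otherwise the answer is *no*.

Answers are recorded in the target locations of the returns, and the propositions $yes$ and $no$ hold only there.

There are two entry locations, $one$ and $all$. Both duplicate the top symbol by a call and pop the copy. Then $one$ starts the checker, whereas $all$ first pops any number of letters of $\Sigma$. None of these rules is an explicit push.

**Lemma 5.** (i) If $u$ is checkable, $\langle one,[u]\rangle$ has exactly one abstract successor. It satisfies $yes$ if $u$ is correct, and $no$ otherwise.

(ii) For every $u$, $\langle all,[u]\rangle\models AX^ayes$ iff $u$ is correct, and $\langle all,[u]\rangle\models EX^ano$ iff $u$ is not correct.

*Proof.* (i) The case $u=\epsilon$ is ($\beta$1). Otherwise the stack begins with $\sigma v^m\ell$. Let $n$ and $n'$ be the values of $v$ before and after $\ell$. Since $u$ is checkable, $m\le n'$.

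Step ($\beta$3) meets exactly $n$ letters $v$, and so makes $n'+1$ returns. Before it, $m+1$ calls were made. The entry call is thus matched by the last return if $m=n'$, and by an earlier one if $m<n'$. In the first case, $u$ is correct iff $\sigma$ is a possible next label. In the second, it is correct iff $\sigma=v$. This agrees with ($\beta$4).

(ii) There is one run for each prefix of $u$. If $u$ is correct, they all give $yes$. If not, its shortest incorrect prefix is checkable and gives $no$. ∎

**Corollary 1.** Model-checking the fixed formula $\varphi_{spy}$ is undecidable, even for standard valuations and PDSs without explicit pushes.

*Proof.* Starting from $[\epsilon]$, push any word of $\Sigma^*f$ by calls, and enter $all$. Let $e_1=all$ and $e_2=e_3=yes$. A correct word satisfies both conjuncts. An incorrect one has an abstract successor satisfying $no$. From there the checker makes no further call, so the abstract path ends in $\bot$ without meeting $yes$. Hence $\varphi_{spy}$ holds iff $M$ reaches $f$. ∎

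### 6.2 From counter machines to unsafe nestings

Let $M$ be deterministic. A *test* is a pair $(s,\varphi)$ of a location and a formula. It *accepts* $u$ if $\langle s,[u]\rangle\models\varphi$.

Let $s\in\{one,all\}$ and $e\in\{yes,no\}$. The checker never re-enters $s$. So at location $s$, the formulas
$$QX^ae,\qquad Q[s\,U^ae],\qquad Q[\neg s\,R^a(s\vee e)]$$
are equivalent. Each abstract operator $z$ thus gives a *basic test* $z(s,e)$.

Given a test $(s,\varphi)$ and a position $o$, we build a test $(s',\varphi')$ that has $\varphi$ in position $o$. We add fresh locations, among them $s',t,acc,rej$, and a move from $t$ to $s$. All new rules start in fresh locations, so the old test is unaffected. The formula $\chi=EX^g(s\wedge\varphi)$ holds at $\langle t,[u]\rangle$ iff the old test accepts $u$. If $o$ is $QX^a$, we take $\varphi'=QX^a\chi$.

Now let $o$ belong to a $U$ or an $R$. Say that a configuration *succeeds* if both arguments hold, and *fails* if neither holds. It *waits* if only the first holds (for $U$) or only the second holds (for $R$). A path is decided at its first configuration that does not wait. A path that waits forever satisfies $R$ but not $U$.

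We put $(t\wedge\chi)\vee e'$ in position $o$ and a proposition $e''$ in the other one. The proposition $e'$ is false at $t$. The remaining values are chosen as follows.

- The location $acc$ succeeds, $rej$ fails, and the other fresh locations except $t$ wait.
- Old locations fail if $o$ has quantifier $E$, and succeed if it has quantifier $A$.
- For $U_1$ and $R_2$, $e''$ is false at $t$. Then $t$ is a *guard*: it waits if $\chi$ holds, and fails otherwise.
- For $U_2$ and $R_1$, $e''$ is true at $t$. Then $t$ is an *exit*: it succeeds if $\chi$ holds, and waits otherwise.

Below, $t$ always has a move to a fresh location, so the paths through $s$ never affect $\varphi'$. In ($\gamma$1)–($\gamma$3), this move leads to $acc$ for a guard and to $rej$ for an exit. A path that reaches $t$ and takes this move is then satisfying iff $\chi$ holds at $t$.

To *bracket* a sequence of $int$ steps means to precede it by a call duplicating the top symbol and an explicit pop, and to follow it by an explicit push duplicating the top symbol and a return. The sequence becomes one abstract step with the same effect.

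- ($\gamma$1) **Pass**, for any $o$. There is a move from $s'$ to $t$. The new test accepts the same words.
- ($\gamma$2) **Guess**, for unbounded $o$. From $s'$, push any word of $\Sigma^*f$ explicitly and go to $t$. Bracket this if $o$ is $EX^a$ or $ER^a_1$. The run that pushes forever gives a falsifying path in the four $E$ cases, and a satisfying one for $AR^b_2$. So the new test accepts $\epsilon$ iff the old one accepts some word ($E$), resp. every word ($A$), of $\Sigma^*f$.
- ($\gamma$3) **Scan**, for non-repeated $o$. From $s'$, pop any number of letters of $\Sigma$ and go to $t$. Bracket this if $o$ is $EX^a$ or $AX^a$. Every run reaches $t$. So the new test accepts $u$ iff the old one accepts some prefix ($E$), resp. every prefix ($A$), of $u$.
- ($\gamma$4) **Loop**, for repeated $o$. From $s'$, push one letter of $\Sigma$ explicitly and go to $t$. If the top symbol is not $f$, there is a move from $t$ to $s'$. If it is $f$, there is a move to $acc$ for $U$, and to $rej$ for $R$.

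These constructions give the classification.

**Theorem 5.** Let $W$ be a closed set of nestings. Model-checking PDSs against BCARET$[W]$ is decidable iff every nesting of $W$ is safe. In the decidable case, regular valuations are allowed. In the other case, the problem is undecidable for one fixed formula and standard valuations.

*Proof.* One direction is Theorem 4. Let $o_1\dots o_kz\in W$ be unsafe. We start from a basic test for $z$ and treat $o_k,\dots,o_1$ in turn, using Pass unless stated otherwise. The resulting formula does not depend on $M$, and lies in BCARET$[W]$ since $W$ is closed. We show that its value on $[\epsilon]$ tells whether $M$ reaches $f$.

In each case below we single out a position $o_i$. We let $e=yes$ if its quantifier is $E$, and $e=no$ otherwise.

*Case 1: some $o_i$ is repeated.* Start from $z(one,e)$ and use Loop at $o_i$. By the table of positions, $t$ is a guard for $E$ and an exit for $A$. In both cases, by Lemma 5(i), a path waits at $t$ as long as the word it has pushed is correct. At its first wrong letter, it fails for $E$ and succeeds for $A$. So only the path that spells the trace matters. It satisfies $U$ iff $M$ reaches $f$, and $R$ iff $M$ does not.

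*Case 2: $o_i$ is unbounded and $z$ has the other quantifier.* Start from $z(all,e)$ and use Guess at $o_i$. By Lemma 5(ii), for $E$ the result says that some word of $\Sigma^*f$ is correct, that is, $M$ reaches $f$. For $A$ it says that none is.

*Case 3: $o_i$ is unbounded and a non-repeated $o_j$, $j>i$, has the other quantifier.* Start from $z(one,e)$, use Scan at $o_j$ and Guess at $o_i$. All prefixes of a correct word are correct, and the shortest incorrect prefix of any other word is checkable. So after Scan, the test accepts exactly the correct words if $e=yes$, and exactly the incorrect ones if $e=no$. We conclude as in Case 2. ∎

## 7 Model-Checking the Whole Logic

We now allow all formulas and restrict the explicit stack operations.

**Theorem 6.** For standard and for regular valuations, BCARET model-checking is

1. decidable for PDSs without explicit pops, where every formula defines a computable regular set;
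2. many-one equivalent to the first-order theory of $(\mathbb N,+,\times)$ for PDSs without explicit pushes;
3. $\Sigma^1_1$-complete for all PDSs, already for a fixed formula.

*Proof.* **1.** We use induction on the formula. Boolean and global operators preserve regularity effectively [7]. For an abstract operator, we may assume that its arguments depend on heads only.

Without explicit pops, the stack stays at least as high as it was initially, as long as returns do not outnumber calls. So the heads of the abstract successors of $c$, and whether $\bot$ is one, depend only on the head of $c$. This gives a finite graph on heads, which is computable by Lemma 4. Its paths are exactly the projections of the abstract paths, so we evaluate the operator on it.

**2.** Without explicit pushes, an abstract step never raises the stack. So both successor relations are finitely branching. By König's lemma, $\mathsf G^b(H)$ then says that there are arbitrarily long finite sequences of successors within $H$. The successor relations and $\mathsf{End}^b$ are arithmetical. Hence the equations (1) translate every formula effectively into arithmetic.

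Conversely, take a sentence $Q_1x_1\dots Q_kx_k.\,\rho$ with $\rho$ quantifier-free. Let $M$ be a deterministic machine that clears its auxiliary counters, and then reaches $f$ iff $\rho$ holds. By adding dummy quantifiers, we may assume that its counters $v_1,\dots,v_k$ correspond to the variables.

The PDS starts in $\langle p_1,\hat v_1\sharp\rangle$ and does all its pushing by calls. For $i\le k$, location $p_i$ pushes any number of letters $v_i$ and moves to $q_i$. Then $q_i$ pushes $\hat v_{i+1}$, or $\ell_0$ if $i=k$, and goes to $p_{i+1}$. Finally, $p_{k+1}$ pushes any word of $\Sigma^*f$ and enters $all$. Put
$$\varphi_{k+1}=EF^g(all\wedge AX^ayes),\qquad
\varphi_i=\begin{cases}EF^g(q_i\wedge\varphi_{i+1})&\text{if }Q_i=\exists,\\ A[q_i\,R^g(\neg q_i\vee\varphi_{i+1})]&\text{if }Q_i=\forall.\end{cases}$$
By Lemma 5(ii), $\varphi_1$ holds initially iff the sentence is true.

**3.** We have $c\models\varphi$ iff there are sets $S_\psi$, one for each subformula $\psi$, such that $c\in S_\varphi$ and every $c'\in S_\psi$ meets the following condition. In it, the arguments $\psi_1,\psi_2$ of $\psi$ are read as $S_{\psi_1},S_{\psi_2}$.

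- For $E[\psi_1R^b\psi_2]$: $\psi_2$ holds at $c'$, and either $\psi_1$ holds at $c'$ or some $b$-successor is in $S_\psi$.
- For $A[\psi_1U^b\psi_2]$: for some $n$, every $b$-path from $c'$ fulfils the until within $n$ steps.
- Otherwise: the semantic clause of $\psi$, which quantifies only over finite prefixes of paths.

By induction, such sets contain only configurations that satisfy their formula. The true sets meet the conditions: for $AU$, this follows from Lemma 1 and König's lemma. The conditions are arithmetical, so the problem is in $\Sigma^1_1$.

For hardness, let $M$ be nondeterministic. A location $p$ has a move to $all$, and a bracketed sequence that pushes any word of $\Sigma^*f$ and comes back to $p$. By Lemma 5(ii),
$$\langle p,[\epsilon]\rangle\models EG^a\big(p\wedge EX^g(all\wedge AX^ayes)\big)$$
iff there is an infinite sequence of correct words ending in $f$, each a proper prefix of the next. This holds iff some trace contains $f$ infinitely often. ∎

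## 8 Conclusion

We have determined which nestings of BCARET operators can be model-checked on labelled PDSs when calls and returns are matched as brackets. Safe formulas are decided through multi-automata with counters, and existential and universal formulas are Ackermann-complete. Every unsafe nesting yields an undecidable fixed formula, and undecidability requires explicit pops.

Two questions remain. We have not determined the complexity of the whole safe fragment. Also, Theorem 5 classifies fragments, and does not settle every individual unsafe formula, for instance $EG^aEF^ae$.
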